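# The Intercept of a Sample-Selection Model with an Arbitrary Selection-Error Distribution: Optimal Rates and the Exact Cost of Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goh (2018) estimates the intercept of a sample-selection model by smoothing over the ranks of the selection index. His case for the rate $n^{-p/(2p+1)}$ rests on smoothness of the outcome error's conditional distribution in the rank of the selection error. The regression being smoothed, however, also inherits every irregularity of the selection error's own distribution. This paper asks what conditional smoothness achieves by itself. It characterizes the optimal rate for every distribution of the rank of the selection error, including those with atoms, gaps or unbounded densities. A single estimator that does not know this distribution attains the optimal rate to within a factor $(\log n)^{1/4}$, and no estimator can guarantee a smaller factor. Under regular variation with index $\alpha\ge0$ the estimator loses nothing, and its rate exponent is $(p+\alpha)/(2p+2\alpha+1)$. Goh's exponent is therefore the worst case over such tails, and is improved on whenever $\alpha>0$.

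*JEL Classification:* C14, C26, C34

## 1 Introduction

The setting is the selection model of Heckman (1979),
$$
Y^*=\theta_0+X^\top\beta_0+U,\qquad D=1\{Z^\top\gamma_0\ge V\},\qquad Y=DY^*, \tag{1}
$$
in which $(D,X,Z,Y)$ is observed, $E[U]=0$, and $(U,V)$ is independent of $(X,Z)$. The intercept $\theta_0$ is needed for average treatment effects and wage decompositions. It is much harder to estimate than the slopes, because information about it comes mainly from observations with a very large index $S=Z^\top\gamma_0$ (Chamberlain, 1986).

Let $F_0$ be the distribution function of $S$, assumed continuous. Put
$$
T=1-F_0(S),\qquad \xi=1-F_0(V),\qquad W=\theta_0+U,
$$
and let $\nu$ be the law of $\xi$ on $[0,1]$. Then $T$ is uniform and $D=1\{T\le\xi\}$ almost surely, so
$$
\pi(t)\equiv E[D\mid T=t]=\nu[t,1],\qquad m(t)\equiv E[DW\mid T=t]=\int_{[t,1]}E[W\mid\xi=x]\,\nu(dx). \tag{2}
$$
The measure $\nu$ describes the distribution of $V$ relative to that of the index. The more mass it has near zero, the heavier is the upper tail of $V$.

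The estimators of Heckman (1990) and Andrews and Schafgans (1998) average over observations with a large index, and their rates depend on this relative tail (Khan and Tamer, 2010). Goh (2018) proposed to remove the dependence by estimating $m$ at zero with a local linear smoother. Pan (2023) and Arulampalam, Corradi and Gutknecht (2023) also smooth over ranks, and assume directly that the regression is differentiable at the boundary. As Pan points out, this essentially requires the index to have the heavier tail.

Goh's argument is distinctive in separating the two factors in (2). He derives $p$ derivatives of $m$ from $p$ derivatives of the conditional density of $U$ given $F_0(V)$. That implication fails without smoothness of $\nu$. If $U$ and $V$ are independent, for example, then $m(t)=\theta_0\nu[t,1]$. But the separation raises a natural question. *If only $E[W\mid\xi]$ is smooth, and $\nu$ is arbitrary and unknown, how well can $\theta_0$ be estimated?*

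The answer has three parts.

1. If $\nu$ were known, the optimal rate would be the value $\omega_n(\nu)$ of a convex problem given below (Theorem 2).
2. One estimator attains $(\log n)^{1/4}\omega_n(\nu)$ for all $\nu$ simultaneously, with $F_0$, $\beta_0$ and $\gamma_0$ also unknown. It attains $\omega_n(\nu)$ itself unless the index is a very weak instrument (Theorem 1). The factor $(\log n)^{1/4}$ cannot be reduced (Theorem 3).
3. For regularly varying tails the estimator is rate-optimal and its exponent is at least $p/(2p+1)$ (Corollary 1). This includes a logistic $V$ with a normal index, where a smoother of $m$ generally has no polynomial rate.

The first part is an instance of the classical duality for linear functionals (Sacks and Ylvisaker, 1978; Donoho, 1994; Polyanskiy and Wu, 2019) and serves as a benchmark. The main contribution is the second. With $\nu$ unknown, (2) is an inverse problem with an unknown operator. Breunig and Johannes (2016) estimate linear functionals in such problems under link conditions, which compare the operator with a diagonal one. No condition of that kind is imposed here. Its place is taken by a structural fact: for every $\nu$, some nearly optimal kernel has a bounded number of monotone pieces and is constant on the cells of a fixed partition (Lemma 3).

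The estimator also uses the Wald ratio underlying local instrumental variables (Heckman and Vytlacil, 1999) and split-sample instruments (Angrist and Krueger, 1995). The exponent $1/4$ is related to the consistency threshold for many weak instruments (Chao and Swanson, 2005; Mikusheva and Sun, 2022) and to the testing radius of the monotone cone (Wei, Wainwright and Guntuboyina, 2019).

Section 2 defines the estimator and states its rate. Section 3 gives the lower bounds, Section 4 gives examples, and Section 5 concludes. All proofs are in the appendix.

## 2 The New Estimator

Fix an integer $p\ge1$ and a constant $M\ge2$. The estimator uses $p$ but not $M$.

**Assumption 1.**

(a) The observations are iid from (1), with $(U,V)$ independent of $(X,Z)$ and $E[U]=0$. Each of $E[U^2]$, $E|X|^2$ and $E|Z|^2$ is at most $M$.

(b) $F_0$ is continuous, and $V$ has a density bounded by $M$.

(c) For some $a_0,\dots,a_{p-1}\in[-M,M]$,
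$$
\Big|E[W\mid V]-\sum_{j=0}^{p-1}a_j\xi^j\Big|\le M\xi^p\quad\text{almost surely.}
$$

**Assumption 2.** There are estimators with $\hat\beta_n-\beta_0=O_p(n^{-1/2})$ and $\hat\gamma_n-\gamma_0=O_p(n^{-1/2})$. The coordinates of $\hat\gamma_n$ are rounded to multiples of $n^{-1/2}$.

Part (b) imposes no regularity on $\nu$, because $F_0$ is arbitrary. Gaps in the support of the index, for instance, produce atoms of $\nu$. Part (c) is the conditional-mean version of Goh's smoothness condition, imposed only at the boundary. It is a substantive restriction, and it excludes $E[U\mid V]=\rho V$ when $\rho\neq0$ and $V$ is unbounded. Apart from the harmless rounding, Assumption 2 is the one made by Goh.

Let $\mathcal H$ be the space of absolutely continuous $\psi$ on $[0,1]$ with $\|\psi\|\equiv|\psi(0)|+\|\psi'\|_2<\infty$. Note that $\sup|\psi|\le\|\psi\|$. Write $\nu(\psi)=\int\psi\,d\nu$ and $\epsilon=n^{-1/2}$. Fubini's theorem gives
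$$
\nu(\psi)=\psi(0)+E[D\psi'(T)],\qquad \theta_0\psi(0)=-E[DW\psi'(T)]+E[W\psi(\xi)]. \tag{3}
$$
Define the norm
$$
R_\nu(\psi)=\sum_{j=1}^{p-1}|\nu(x^j\psi)|+\nu(x^p|\psi|)+\epsilon\|\psi\|.
$$
By Assumption 1(c), the last term in (3) is within $MR_\nu(\psi)$ of $a_0\nu(\psi)$. A function with $\psi(0)=1$ therefore supplies a kernel $-\psi'$ for estimating $\theta_0$. A function with $\psi(0)=0$ supplies an instrument $\psi'(T)$ for estimating $a_0$. The error of the best kernel and the strength of the best instrument are
$$
\omega_n(\nu)=\inf_{\psi(0)=1}\{|\nu(\psi)|+R_\nu(\psi)\},\qquad s_n(\nu)=1\vee\sup_{\psi(0)=0}\frac{|\nu(\psi)|}{R_\nu(\psi)}, \tag{4}
$$
with the convention $0/0=0$. The estimator chooses a kernel and an instrument from the data.

**Sample analogues.** By discarding at most half of the sample, take $n=2N$ with $N=2^J$. This changes the quantities in (4) by at most a factor $\sqrt2$. Relabel the observations in decreasing order of $Z_i^\top\hat\gamma_n$, breaking ties by the original labels. With $\nabla_i\psi=\psi(i/N)-\psi((i-1)/N)$, set
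$$
\hat\nu_1(\psi)=\psi(0)+\sum_{i=1}^N D_{2i-1}\nabla_i\psi,\qquad \hat\nu_2(\psi)=\psi(0)+\sum_{i=1}^N D_{2i}\nabla_i\psi,
$$
$$
\hat m(\psi)=\sum_{i=1}^N D_{2i}(Y_{2i}-X_{2i}^\top\hat\beta_n)\nabla_i\psi .
$$

**Candidate functions.** Call $I_k=[2^{-k},2^{1-k}]$ for $1\le k\le J$, and $I_{J+1}=[0,2^{-J}]$, the *blocks*. Divide $I_k$ into *cells* of length $\max(2^{-kp},2^{-J})$. A *spline* is a continuous function that is linear on each cell. For a spline $\psi$, let $\psi^\dagger\ge|\psi|$ be the spline that equals $|\psi|$ at the cell endpoints. Let $\mathcal C$ be the closed cone of splines whose successive slopes, within each block, can be split into at most $50p$ monotone runs. On $\mathcal C$ define
$$
\hat R(\psi)=\sum_{j=1}^{p-1}|\hat\nu_1(x^j\psi)|+|\hat\nu_1(x^p\psi^\dagger)|+\epsilon\|\psi\|.
$$
Let $\eta$ be the largest power of two not exceeding $J^{-4}$, and take $n$ large enough that $2^{-J}\le\eta\le1/16$. Let $\mathcal K=\{k\le J:2^{-k}\le4\eta\}$. Let $H_k$ be linear on each block, equal to one at $2^{-k}$ and zero at the other block endpoints.

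The odd-numbered observations select four members of $\mathcal C$:

- $\psi_0$ minimizes $\hat R(\psi)$ subject to $\psi(0)=1$.
- $\psi_1$ maximizes $|\hat\nu_1(\psi)|/\hat R(\psi)$ subject to $\psi(0)=0$.
- $\psi_2$ maximizes the same ratio subject to $\psi=0$ on $[0,\eta]$.
- $\psi_3=\sum_{k\in\mathcal K}2^{-k}\hat\nu_1(H_k)H_k$.

The first is the kernel. The others are instruments for three situations: strong variation in selection, weak variation away from the top ranks, and weak variation spread over many scales among the top ranks.

**The estimator.** Let $\hat\psi$ maximize $|\hat\nu_2(\psi)|/\hat R(\psi)$ over $\{\psi_1,\psi_2,\psi_3\}$, and let $\hat s$ be the larger of this maximum and one. Put $\hat a=\hat m(\hat\psi)/\hat\nu_2(\hat\psi)$ if $\hat s>1$, and $\hat a=0$ otherwise. The estimator and its error bound are
$$
\hat\theta_n=-\hat m(\psi_0)+\hat a\,\hat\nu_2(\psi_0),\qquad \hat\omega_n=\hat R(\psi_0)+|\hat\nu_2(\psi_0)|/\hat s. \tag{5}
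$$

**Theorem 1.** *Along any sequence of distributions satisfying Assumptions 1 and 2, with $\nu$ allowed to depend on $n$,*
$$
\hat\theta_n-\theta_0=O_p(\hat\omega_n),\qquad
\hat\omega_n=O_p\Big(\omega_n(\nu)\min\Big\{(\log n)^{1/4},\ 1+\frac{\sqrt{\log n}}{s_n(\nu)}\Big\}\Big).
$$

Since the sequence is arbitrary, these bounds are uniform over any family on which Assumption 2 holds uniformly. For any $c_n\to\infty$, the interval $\hat\theta_n\pm c_n\hat\omega_n$ has coverage tending to one. Nothing is lost relative to $\omega_n(\nu)$ once $s_n(\nu)\ge\sqrt{\log n}$. In regular cases $s_n(\nu)$ grows like a power of $n$.

**Corollary 1.** *Suppose in addition that $\nu$ is fixed and has, on some interval $(0,x_0]$, a density lying between two positive multiples of $x^{\alpha-1}\ell(x)$. Here $\alpha\ge0$ and $\ell$ is slowly varying at zero. Let $h_n\to0$ satisfy $nh_n^{2p+2\alpha+1}\ell(h_n)^2\asymp1$. Then*
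$$
\omega_n(\nu)\asymp h_n^p\,\nu[0,h_n]\qquad\text{and}\qquad\hat\theta_n-\theta_0=O_p(\omega_n(\nu)).
$$
*In particular, $\omega_n(\nu)=n^{-(p+\alpha)/(2p+2\alpha+1)+o(1)}$ if $\nu\{0\}=0$, and $\omega_n(\nu)=n^{-p/(2p+2\alpha+1)+o(1)}$ if $\nu\{0\}>0$.*

The density need not be continuous anywhere, and the estimator uses neither $\alpha$ nor $\ell$.

## 3 Rate Optimality

Let $\mathcal P$ be the set of distributions satisfying Assumption 1. Fix $\beta_0$, $\gamma_0$ and an admissible law of $(X,Z,V)$, and let $\mathcal P_0$ consist of the members of $\mathcal P$ that share them. An estimator designed for $\mathcal P_0$ may use all of these, and hence also $F_0$ and $\nu$.

**Theorem 2.** *There is an estimator whose root mean squared error is at most $C\omega_n(\nu)$ throughout $\mathcal P_0$. If $P[D=1]\ge\kappa>0$, then every estimator $\theta_n$ satisfies*
$$
\sup_{P\in\mathcal P_0}P\big[|\theta_n-\theta_0|\ge c\,\omega_n(\nu)\big]\ge1/4 .
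$$
*The positive constants $c$ and $C$ depend only on $p$, $M$ and $\kappa$.*

Thus $\omega_n(\nu)$ is the optimal rate for each $\nu$ separately, and the rates in Corollary 1 cannot be improved even when $\nu$ is known. The next result shows that the additional factor in Theorem 1 is also necessary.

**Theorem 3.** *There is $c>0$ such that, for all large $n$, every estimator $\theta_n$ satisfies*
$$
\sup_{P\in\mathcal P}P\big[|\theta_n-\theta_0|\ge c(\log n)^{1/4}\omega_n(\nu_P)\big]\ge1/4 .
$$
*This remains true when $\beta_0$ and $\gamma_0$ are known, the index is known to be uniform, and $P[D=1]\ge1/2$.*

The reason for the exponent is that the top ranks contain about $\log n$ geometric scales, each of which acts as a separate instrument. If the relevant scales are unknown, the squared instrument strength must exceed the square root of their number before it can be detected.

## 4 Examples

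The density of $\nu$ at $x\in(0,1)$ is the ratio of the densities of $V$ and $S$ at $F_0^{-1}(1-x)$. This is Goh's $r_Q(1-x)$. Corollary 1 gives the following optimal exponents under Assumption 1(c).

| Selection error | Index | Density of $\nu$ near zero | Exponent |
|---|---|---|---|
| $N(0,1)$ | $N(0,\alpha)$ | $\asymp x^{\alpha-1}(\log\frac1x)^{(\alpha-1)/2}$ | $\frac{p+\alpha}{2p+2\alpha+1}$ |
| logistic | $N(0,1)$ | $\asymp x^{-1}e^{-z}/z$, with $z=\Phi^{-1}(1-x)$ | $\frac{p}{2p+1}$ |
| $N(0,1)$ | uniform | $\asymp1$, with an atom at zero | $\frac{p}{2p+3}$ |

The first row includes $\alpha<1$, where $r_Q$ is unbounded, a case that Goh excludes. At $\alpha=1$ the exponent is the one a smoother would attain if $m$ had $p+1$ derivatives. Corollary 1 gives the same exponent for every density bounded above and below, although $m$ may then be merely Lipschitz.

In the second row, $m(t)-\theta_0=-(a_0+O(t))\,\nu[0,t)$, and $\nu[0,t)$ varies slowly. If $a_0\ne0$, a local polynomial fit to $m$ with bandwidth $h$ has a bias that vanishes more slowly than any power of $h$. The new estimator still has exponent $p/(2p+1)$.

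In the third row the selection probability stays away from one. Identification then comes from Assumption 1(c), which makes $E[W\mid V]$ constant above the support of the index.

A bound on $r_Q$ does not by itself give Goh's rate uniformly.

**Proposition 1.** *For every $p\ge1$, the supremum of $\omega_n(\nu)$ over all $\nu$ with density at most $2$ is of exact order $n^{-1/3}$.*

Such measures have $P[D=1]\ge1/4$. By Theorem 2, no estimator attains $n^{-p/(2p+1)}$ uniformly over them when $p\ge2$. This is why the guarantee in Theorem 1 is stated for each $\nu$.

## 5 Conclusion

Smoothness of the conditional mean in the rank of the selection error can be exploited without any regularity of that rank's distribution. Ignorance of the distribution costs a factor $(\log n)^{1/4}$ in the worst case and nothing under regular variation. Among regularly varying tails with $\nu\{0\}=0$, the exponent $p/(2p+1)$ is optimal for the heaviest and is exceeded for all others.

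The results take $p$ as known and concern orders of magnitude. They do not give a limiting distribution, and the estimator has not been designed for fast computation.

## A Appendix

Throughout, $|\cdot|$ is the Euclidean norm and $C$ is a constant that may change from line to line. In Sections A.1–A.3, $A\lesssim B$ means $A=O_p(B)$. Cauchy–Schwarz gives $|\nabla\psi|\le\sqrt2\,\epsilon\|\psi'\|_2$ for every $\psi\in\mathcal H$.

### A.1 Reduction to an equally spaced design

With probability arbitrarily close to one, $\hat\gamma_n$ is one of a bounded number of lattice points within $O(n^{-1/2})$ of $\gamma_0$. It therefore suffices to prove Theorem 1 with $\hat\gamma_n$ replaced by any deterministic $\gamma_n=\gamma_0+O(n^{-1/2})$. This is Le Cam's discretization device. The ordering is then measurable with respect to the $\sigma$-field $\mathcal F$ generated by the covariates.

Let $T_{(1)}<\dots<T_{(n)}$ be the ordered values of the $T_i$. Put $t_0=0$, $t_i=T_{(2i)}$ and $q(x)=N^{-1}\#\{i\ge1:t_i\le x\}$. The Dvoretzky–Kiefer–Wolfowitz inequality gives $\sup_x|q(x)-x|\lesssim\epsilon$. Let $\bar E$ integrate over an independent copy of $(W,V)$ with $q$ held fixed, and let $\bar\nu$ be the corresponding law of $q(\xi)$. It is supported on $\{0,1/N,\dots,1\}$. Write $\bar R=R_{\bar\nu}$ and $\bar s=s_n(\bar\nu)$.

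**Lemma 1.** *For all $\psi\in\mathcal H$,*
$$
(\hat\nu_1-\bar\nu)(\psi)=\langle e_1+b_1,\nabla\psi\rangle,
$$
*where $|b_1|\lesssim1$ and the coordinates of $e_1$ are independent centred Bernoulli variables given $\mathcal F$. If $\psi$ is determined by $\mathcal F$ and the odd-numbered observations, then*
$$
|(\hat\nu_2-\bar\nu)(\psi)|\lesssim\epsilon\|\psi\|,\qquad |\hat m(\psi)+\theta_0\psi(0)-a_0\hat\nu_2(\psi)|\lesssim\bar R(\psi). \tag{6}
$$

*Proof.* The vectors $(Z_i^\top\gamma_n)_i$ and $(S_i)_i$ are at distance $O_p(1)$, and sorting does not increase Euclidean distance. Hence the true indices in the estimated order are at distance $O_p(1)$ from the true indices in their own order.

The maps $s\mapsto P[V\le s]$ and $s\mapsto E[W1\{V\le s\}]$ are Lipschitz by Assumption 1(b)–(c). Monotonicity gives $\sum_i|\pi(T_{(2i-1)})-\pi(T_{(2i)})|\le1$. Also $\sum_i|X_i^\top(\hat\beta_n-\beta_0)|^2\lesssim1$. Consequently
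$$
D_{2i-1}=\pi(t_i)+e_{1i}+b_{1i},\qquad D_{2i}=\pi(t_i)+e_{2i}+b_{2i},
$$
$$
D_{2i}(Y_{2i}-X_{2i}^\top\hat\beta_n)=m(t_i)+e_{3i}+b_{3i},
$$
with $|b_r|\lesssim1$. Here $e_{1i}$, $e_{2i}$ and $e_{3i}$ are $D_{2i-1}$, $D_{2i}$ and $D_{2i}W_{2i}$ centred given $\mathcal F$. Since $\psi(q(\xi))=\psi(0)+\sum_i1\{\xi\ge t_i\}\nabla_i\psi$, we obtain $(\hat\nu_r-\bar\nu)(\psi)=\langle e_r+b_r,\nabla\psi\rangle$ for $r=1,2$, and
$$
\hat m(\psi)+\theta_0\psi(0)=\bar E[W\psi(q(\xi))]+\langle e_3+b_3,\nabla\psi\rangle .
$$

Given $\mathcal F$ and the odd-numbered observations, each of $e_2$ and $e_3$ has independent centred coordinates with bounded variances. The inner products with $r=2,3$ are therefore $O_p(\epsilon\|\psi\|)$. Finally, Assumption 1(c) gives
$$
|\bar E[W\psi(q(\xi))]-a_0\bar\nu(\psi)|\le M\bar R(\psi)+C\|\psi\|\sup_x|q(x)-x|\lesssim\bar R(\psi).\qquad\blacksquare
$$

**Lemma 2.** *$\omega_n(\bar\nu)\lesssim\omega_n(\nu)$ and $s_n(\nu)\lesssim\bar s$.*

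*Proof.* Take a deterministic $\psi\in\mathcal H$, possibly depending on $n$. Let $\bar\psi$ interpolate linearly the values $\bar\psi(i/N)=\psi(t_i)$. Let $L(x)$ be the length of the interval containing $x$ among $[t_0,t_1),\dots,[t_N,1]$. This interval extends at most to the second sample point on each side of $x$, so $E[L(x)]\le4/(n+1)$. Hence $\Delta^2\equiv\int L\psi'^2\lesssim\epsilon^2\|\psi\|^2$.

Cauchy–Schwarz on each interval gives $\|\bar\psi'\|_2^2\le N\Delta^2$ and $\sup_x|\bar\psi(q(x))-\psi(x)|\le\Delta$. Thus $\bar\nu(x^j\bar\psi)-\nu(x^j\psi)$ for $0\le j<p$, and $\bar\nu(x^p|\bar\psi|)-\nu(x^p|\psi|)$, are all $O_p(\epsilon\|\psi\|)$. It follows that
$$
\bar\psi(0)=\psi(0),\qquad\bar R(\bar\psi)\lesssim R_\nu(\psi),\qquad|\bar\nu(\bar\psi)-\nu(\psi)|\lesssim R_\nu(\psi).
$$
Apply this to near-optimizers of the two problems in (4), using $\bar s\ge1$ for the second. $\blacksquare$

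### A.2 Properties of the class $\mathcal C$

For a spline $\phi$, let $R^\dagger(\phi)\ge\bar R(\phi)$ denote $\bar R(\phi)$ with $|\phi|$ replaced by $\phi^\dagger$.

**Lemma 3.** *For every $\psi\in\mathcal H$ there is $\phi\in\mathcal C$ with*
$$
\phi(0)=\psi(0),\qquad\bar\nu(\phi)=\bar\nu(\psi),\qquad R^\dagger(\phi)\le C\bar R(\psi),
$$
*where $C$ depends only on $p$. If $\psi$ vanishes on $[0,2\eta]$, then $\phi$ can be chosen to vanish on $[0,\eta]$.*

*Proof.* We may assume $\rho\equiv\bar R(\psi)>0$. Let $0=u_0<u_1<\cdots$ be the cell endpoints, and let $B_l$ be the spline equal to one at $u_l$ and zero at the others. Adjacent cells have lengths within a factor $2^p$ of each other. A cell containing $y$ has length at most $y^p+1/N$.

*Step 1: approximation by a spline.* We use a weighted form of Clément's (1975) local averaging. Put
$$
\tilde\psi=\sum_lc_lB_l,\qquad c_l=\bar\nu(B_l\psi)/\bar\nu(B_l),
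$$
with $c_l=\psi(u_l)$ if the denominator vanishes. Then $\bar\nu(\tilde\psi)=\bar\nu(\psi)$. Since $u_1=1/N$, we have $c_0=\psi(0)$. If $\psi=0$ on $[0,2\eta]$, then $\tilde\psi=0$ on $[0,\eta]$.

Each $c_l$ is a value of $\psi$ on the support of $B_l$. Hence $|c_l-c_{l-1}|^2\le|A_l|\int_{A_l}\psi'^2$, where $A_l$ is the union of $[u_{l-1},u_l]$ and its neighbouring cells and $|A_l|$ is its length. Dividing by $u_l-u_{l-1}$ and summing gives $\|\tilde\psi\|\le C\|\psi\|$.

When $\bar\nu(B_l)>0$, let $\mu_{jl}=\bar\nu(x^jB_l)/\bar\nu(B_l)$. For $1\le j\le p$ and $y$ in the support of $B_l$, we have $|\mu_{jl}-y^j|\le C(y^p+1/N)$. Moreover,
$$
\bar\nu(x^j\tilde\psi)=\sum_l\mu_{jl}\,\bar\nu(B_l\psi),\qquad\bar\nu(x^p\tilde\psi^\dagger)\le\sum_l\mu_{pl}\,\bar\nu(B_l|\psi|).
$$
So both $|\bar\nu(x^j\tilde\psi)-\bar\nu(x^j\psi)|$ and $\bar\nu(x^p\tilde\psi^\dagger)$ are at most $C\bar\nu((x^p+1/N)|\psi|)\le C\rho$. Therefore $R^\dagger(\tilde\psi)\le C\rho$.

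*Step 2: removal of oscillations.* Over splines $\phi=\sum_l\phi_lB_l$, minimize
$$
\sum_l|\phi_l|\,\bar\nu(x^pB_l)+\frac{\epsilon^2}{2\rho}\|\phi'\|_2^2
$$
subject to $\phi(0)=\psi(0)$ and $\bar\nu(x^j\phi)=\bar\nu(x^j\tilde\psi)$ for $0\le j<p$. For the last assertion of the lemma, also require $\phi=0$ on $[0,\eta]$. The objective is convex and is coercive on the feasible set. Its value at $\tilde\psi$ is at most $C\rho$. A minimizer $\phi$ therefore exists and has $R^\dagger(\phi)\le C\rho$. It remains to show that $\phi\in\mathcal C$.

Let $d_l$ be the slope of $\phi$ on $[u_{l-1},u_l]$. The constraints are affine, so Lagrange multipliers exist. They give a polynomial $\Pi$ of degree less than $p$ such that, at each interior endpoint where $\phi_l$ is not prescribed,
$$
\frac{\epsilon^2}{\rho}(d_{l+1}-d_l)=\bar\nu\big((\Pi+\sigma_lx^p)B_l\big). \tag{7}
$$
Here $|\sigma_l|\le1$, and $\sigma_l=\operatorname{sign}\phi_l$ when $\phi_l\ne0$.

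The polynomials $\Pi\pm x^p$ have at most $2p$ roots in total. Set aside the at most $6p$ indices for which the support of $B_l$ contains a root. The other indices covered by (7) form at most $6p+1$ strings of consecutive integers. On the union of the supports in any one string, either $\Pi>x^p$, or $\Pi<-x^p$, or $|\Pi|<x^p$. In the first two cases, $d_{l+1}-d_l$ does not change sign along the string.

In the third case, (7) gives $\phi_l(d_{l+1}-d_l)\ge0$. The interpolant of $\max(\phi_l,0)$ is then convex along the string. Indeed, the convexity inequality at $u_l$ follows from that of $\phi$ when $\phi_l>0$, and is trivial otherwise. The same holds for $\max(-\phi_l,0)$. Hence $\{l:\phi_l\le0\}$ and $\{l:\phi_l\ge0\}$ are intervals within the string.

The string thus has at most three stretches on which $\operatorname{sign}\phi_l$ is constant, and $\phi_l=0$ on at most one of them. On that stretch $d_{l+1}=d_l$, except possibly at its two ends. This gives at most five pieces on which $d_{l+1}-d_l$ does not change sign. The prescribed indices add at most two pieces. The total is at most $5(6p+1)+6p+2\le50p$, so $\phi\in\mathcal C$. $\blacksquare$

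**Lemma 4.** *Uniformly over $\psi\in\mathcal C$,*
$$
\hat R(\psi)\lesssim R^\dagger(\psi)\lesssim\hat R(\psi),\qquad|(\hat\nu_1-\bar\nu)(\psi)|\lesssim J^2\epsilon\|\psi\|.
$$
*For functions vanishing on $[0,\eta]$, the factor $J^2$ may be replaced by $(\log J)^2$.*

*Proof.* Define $\mathcal C'$ like $\mathcal C$, with $300p$ in place of $50p$. If $\psi\in\mathcal C$, then $\psi^\dagger\in\mathcal C'$. To see this, split each monotone run of slopes into two parts on which $\psi$ is monotone. Each part has at most one cell in which $\psi$ strictly changes sign, and on either side of the sign change $\psi^\dagger=\pm\psi$.

We bound $(\hat\nu_1-\bar\nu)(x^j\psi)$ over $\mathcal C'$ for $0\le j\le p$. The vector $b_1$ contributes $O_p(\epsilon\|\psi\|)$. For $e_1$, write
$$
\nabla_i(x^j\psi)=(i/N)^j\nabla_i\psi+\psi((i-1)/N)\nabla_i(x^j).
$$
By summation by parts, the second term contributes at most $2\|\psi\|\max_r|\sum_{i\le r}e_{1i}\nabla_i(x^j)|$. This is $O_p(\epsilon\|\psi\|)$ by Kolmogorov's inequality.

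For the first term, consider a cell $c$ of $I_k$. Write $i\in c$ if $[(i-1)/N,i/N]\subset c$, and let $n_k$ be the number of such $i$. Put
$$
z_c=n_k^{-1/2}\sum_{i\in c}(2^{k-1}i/N)^je_{1i}.
$$
For a set $G$ of consecutive cells of $I_k$, Hoeffding's inequality gives
$$
P\Big[\Big|\sum_{c\in G}z_c\Big|>A\sqrt{k\,\#G}\Big]\le2e^{-2A^2k}.
$$
There are at most $4^{kp}$ such sets. A union bound yields a random $A=O_p(1)$ with $|\sum_{c\in G}z_c|\le A\sqrt{k\,\#G}$ for all $k$ and $G$.

Suppose that $d_1\ge\dots\ge d_r\ge0$ are the slopes on consecutive cells of $I_k$. Summation by parts, Cauchy–Schwarz and $r\le2^{kp}$ give
$$
\Big|\sum_{c=1}^rd_cz_c\Big|\le A\sqrt k\sum_{c=1}^rd_c(\sqrt c-\sqrt{c-1})\le A\sqrt{k(1+\log r)}\,|d|\le CAk|d|.
$$
Up to sign and direction, every monotone run consists of two runs of this form. Since $\nabla_i\psi=d_c/N$ for $i\in c$, block $I_k$ contributes at most $CAk2^{-kj}|\nabla\psi|$.

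For $j\ge1$ these bounds are summable in $k$. Hence $|\hat R(\psi)-R^\dagger(\psi)|\lesssim\epsilon\|\psi\|$ uniformly on $\mathcal C$. Both quantities are at least $\epsilon\|\psi\|$, which proves the first claim. For $j=0$, sum over $k\le J+1$, or over $k\le\log_2(1/\eta)$ if $\psi$ vanishes on $[0,\eta]$. $\blacksquare$

### A.3 Proof of Theorem 1

The main step compares the selected instrument with the best one.

**Lemma 5.** *$\bar s/\hat s\lesssim1+\sqrt J/\bar s$.*

*Proof.* If $\bar s\le J^{1/4}$, then $\bar s/\hat s\le\bar s\le\sqrt J/\bar s$. Otherwise choose $\psi$ with $\psi(0)=0$, $\bar R(\psi)=1$ and $\bar\nu(\psi)\ge\bar s/2$. For $\phi\in\mathcal C$, write $\tau(\phi)=|\bar\nu(\phi)|/\hat R(\phi)$. By (6), $\tau(\psi_r)\lesssim\hat s$ for $r=1,2,3$.

*Case 1: $\bar s\ge J^3$.* Obtain $\phi$ from $\psi$ by Lemma 3. Lemma 4 and the definition of $\psi_1$ give
$$
\bar s\lesssim\tau(\phi)\le\tau(\psi_1)+O_p(J^2)\lesssim\hat s+J^2 .
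$$
Since $J^2\le\bar s/J$, it follows that $\bar s\lesssim\hat s$.

*Case 2: $J^{1/4}<\bar s<J^3$.* Here $\eta\bar s\le1/J$. For $y\in\mathbb R^{\mathcal K}$ define
$$
\phi_y=\epsilon^{-1}\sum_{k\in\mathcal K}2^{-k/2}y_kH_k,\qquad v_k=\epsilon^{-1}2^{-k/2}\bar\nu(H_k).
$$
Then $\phi_y\in\mathcal C$ is supported in $[0,8\eta]$, with $\phi_y(0)=0$, $\bar\nu(\phi_y)=\langle v,y\rangle$, $\bar\nu(\phi_y^\dagger)\le|v||y|$ and $\epsilon\|\phi_y\|\le C|y|$. Thus $R^\dagger(\phi_y)\le(8p\eta|v|+C)|y|$. Taking $y=v$ in the definition of $\bar s$ gives $|v|\le\bar s(8p\eta|v|+C)$. For large $J$, therefore,
$$
|v|\le C\bar s,\qquad\eta|v|\le C,\qquad R^\dagger(\phi_y)\le C|y|. \tag{8}
$$

Let $\chi$ equal one on $[0,2\eta]$, equal zero on $[4\eta,1]$, and be linear in between. Since $|\psi(x)|\le\sqrt x\|\psi'\|_2$, we have $\|\chi\psi\|\le C\|\psi\|$. Now take $y_k=\epsilon2^{k/2}\int_0^{2^{1-k}}|\psi'|$. Hardy's inequality gives $|y|\le C\epsilon\|\psi'\|_2\le C$. The $H_k$, $k\in\mathcal K$, sum to one on $[1/N,4\eta]$, so $\chi|\psi|\le\phi_y$ on the support of $\bar\nu$. Hence
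$$
\bar\nu(\chi|\psi|)\le C|v|,\qquad\bar\nu(x^j\chi|\psi|)\le C\eta|v|\le C\quad(j\ge1).
$$
It follows that $\bar R((1-\chi)\psi)\le C$ and
$$
\bar s/2\le|\bar\nu((1-\chi)\psi)|+C|v|. \tag{9}
$$

Suppose that the first term on the right of (9) is at least $\bar s/4$. Apply Lemma 3 to $(1-\chi)\psi$, which vanishes on $[0,2\eta]$, and argue as in Case 1 with $\psi_2$. This gives $\bar s\lesssim\hat s+(\log J)^2$. Since $\bar s>J^{1/4}$, we get $\bar s\lesssim\hat s$.

Otherwise $|v|\ge\bar s/C$. Define $\hat v$ like $v$, with $\hat\nu_1$ in place of $\bar\nu$, so that $\psi_3=\epsilon^2\phi_{\hat v}$. The vectors $\epsilon^{-1}2^{-k/2}\nabla H_k$ have bounded norms, and $v$ is $\mathcal F$-measurable. Lemma 1 and Chebyshev's inequality give
$$
|\hat v-v|\lesssim\sqrt J,\qquad|\langle\hat v-v,v\rangle|=|(\hat\nu_1-\bar\nu)(\phi_v)|\lesssim|v|.
$$
Since $|v|\ge J^{1/4}/C$, we have $\bar\nu(\phi_{\hat v})=\langle v,\hat v\rangle\ge|v|^2/2$ outside an event of vanishing probability. By (8) and Lemma 4, $\hat R(\phi_{\hat v})\lesssim|v|+\sqrt J$. Therefore
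$$
\frac{|v|^2}{|v|+\sqrt J}\lesssim\tau(\psi_3)\lesssim\hat s.
$$
Together with $|v|\ge\bar s/C$, this proves the lemma. $\blacksquare$

We now prove the theorem. If $\hat s>1$, apply (6) to each of $\psi_1,\psi_2,\psi_3$ and use Lemma 4 to get $|\hat a-a_0|\lesssim1/\hat s$. If $\hat s=1$, the same bound holds because $|a_0|\le M$. Applying (6) to $\psi_0$ then gives
$$
\hat\theta_n-\theta_0=(\hat a-a_0)\hat\nu_2(\psi_0)+O_p(\hat R(\psi_0))=O_p(\hat\omega_n).
$$

By Lemma 2 there is $\psi^*$ with $\psi^*(0)=1$ and $|\bar\nu(\psi^*)|+\bar R(\psi^*)\lesssim\omega_n(\nu)$. Lemmas 3 and 4 and the definition of $\psi_0$ give $\bar R(\psi_0)\lesssim\hat R(\psi_0)\lesssim\omega_n(\nu)$. Since $\psi_0-\psi^*$ vanishes at zero,
$$
|\bar\nu(\psi_0)|\le|\bar\nu(\psi^*)|+\bar s\,\bar R(\psi_0-\psi^*)\lesssim\bar s\,\omega_n(\nu).
$$
By (6), the same bound holds for $|\hat\nu_2(\psi_0)|$. Hence $\hat\omega_n\lesssim\omega_n(\nu)(1+\bar s/\hat s)$. Finally, Lemma 5, the inequality $\hat s\ge1$ and Lemma 2 give
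$$
\frac{\bar s}{\hat s}\lesssim\min\Big\{\bar s,\ 1+\frac{\sqrt J}{\bar s}\Big\}\lesssim\min\Big\{J^{1/4},\ 1+\frac{\sqrt J}{s_n(\nu)}\Big\}.\qquad\blacksquare
$$

### A.4 Proof of Theorem 2

Write $\omega=\omega_n(\nu)$. If $\psi(0)=1$, then by (3) the estimator $-n^{-1}\sum_iD_iW_i\psi'(T_i)$ has bias at most $M(|\nu(\psi)|+R_\nu(\psi))$. Its variance is at most $\epsilon^2E[W^2]\|\psi'\|_2^2$. Optimizing over $\psi$ proves the upper bound.

For bounded $f$, put $m_f(t)=\int_{[t,1]}f\,d\nu$. Fubini's theorem gives
$$
\nu(f\psi)=\psi(0)\nu(f)+\int_0^1\psi'm_f . \tag{10}
$$
The quantity $|\nu(\psi)|+R_\nu(\psi)$ is the norm of
$$
\big((\nu(x^j\psi))_{0\le j<p},\ x^p\psi,\ \epsilon\psi(0),\ \epsilon\psi'\big)
$$
in the $\ell^1$-sum of $\ell^1_p$, $L^1(\nu)$, $\mathbb R$ and $L^2[0,1]$. It dominates $|\omega\psi(0)|$. By the Hahn–Banach theorem,
$$
\omega\psi(0)=\nu(f\psi)+c_0\psi(0)+\int_0^1 g\psi'\qquad\text{for all }\psi\in\mathcal H.
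$$
Here $|c_0|\le\epsilon$, $\|g\|_2\le\epsilon$, and $f$ is within $x^p$ of a polynomial of degree less than $p$ with coefficients in $[-1,1]$. Comparison with (10) shows that $\|m_f\|_2\le\epsilon$ and $\nu(f)\ge\omega-\epsilon$.

Since $\pi$ is nonincreasing and $\int\pi\ge\kappa$, we have $\pi\ge\kappa/2$ on $[0,\kappa/2]$. Let $\chi$ now equal one on $[0,\kappa/4]$, equal zero on $[\kappa/2,1]$, and be linear in between. Then
$$
m_{\chi f}(t)=\chi(t)m_f(t)+\int_t^1\chi'm_f,\qquad\nu(\chi f)=\nu(f)+\int_0^1\chi'm_f\ge\omega-C_1\epsilon.
$$
Take $f_1=\chi f$ if $\omega\ge2C_1\epsilon$, and $f_1\equiv\epsilon$ otherwise. In both cases $\nu(f_1)\ge\omega/C$ and $\int m_{f_1}^2/\pi\le C\epsilon^2$. For a sufficiently small $\delta>0$ depending only on $p$ and $\kappa$, the function $\delta f_1$ is bounded by one and satisfies the expansion in Assumption 1(c).

Let $W$ take the values $\pm1$, with either $E[W\mid V]=0$ or $E[W\mid V]=\delta f_1(\xi)$. Both models belong to $\mathcal P_0$, and their intercepts differ by at least $\delta\omega/C$. In either model $P[D=1,W=\pm1\mid T=t]=(\pi(t)\pm m(t))/2$. The $\chi^2$-divergence for one observation is thus $\delta^2\int m_{f_1}^2/\pi\le C\delta^2/n$. For small $\delta$, the two sample laws are within total variation distance $1/2$. Any estimator then errs by at least half the difference in intercepts, with probability at least $1/4$, under one of them. $\blacksquare$

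### A.5 Proof of Theorem 3

The prior below, which activates one geometric scale in each of several groups, is of the type used for the monotone cone by Wei, Wainwright and Guntuboyina (2019).

Let $X=0$ and let $Z=S$ be uniform on $[0,1]$. Consider the scales $x_k=4^{-k}$ in $[n^{-1/3},n^{-1/4}]$. From their indices choose $r\asymp\sqrt{\log n}$ groups of $r$ consecutive integers, with different groups at least $r$ apart. Let $\sigma$ contain one index from each group, and put $\lambda_k=\delta/\sqrt{nx_k}$ for a small constant $\delta>0$.

Distribute $V$ uniformly within each of the following intervals: mass $1/2$ on $[-1,0]$, mass $\lambda_k$ on $[1-2x_k,1-x_k]$ for each $k\in\sigma$, and the remaining mass on $[1,2]$. Its density is at most one. For $0<t<1$,
$$
\pi(t)=\tfrac12+g_\sigma(t),\qquad g_\sigma=\sum_{k\in\sigma}g_k,\qquad\lambda_k1\{t\le x_k\}\le g_k(t)\le\lambda_k1\{t\le2x_k\}.
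$$
For $a\in\{0,1\}$, let $W=\pm1$ with $E[W\mid V]=a1\{\xi<1\}$. Assumption 1 holds with $a_0=a$. Moreover, $\theta_0=a/2$ and $m=ag_\sigma$ on $(0,1)$.

*The rate with $\nu$ known.* Let $G(x)=\int_0^xg_\sigma$. Then $\int_{(0,1)}G\,d\nu=\|g_\sigma\|_2^2\ge r\delta^2/n$. Put $\psi(x)=(1-x)(1-AG(x))$, where
$$
A=\frac{\nu(1-x)}{\nu((1-x)G)}\le\|g_\sigma\|_2^{-2}
$$
for large $n$. Then $\psi(0)=1$, $\psi(1)=0$, $\nu(\psi)=0$ and $\nu(|\psi|)\le1$. Apart from its atom at one, $\nu$ is supported in $[0,2n^{-1/4}]$. Also $\|\psi\|\le2+2A\|g_\sigma\|_2$. For every $\sigma$, therefore,
$$
\omega_n(\nu)\le2pn^{-1/4}+2\epsilon+\frac{2}{\delta\sqrt r}\le\frac{C}{\delta}(\log n)^{-1/4}. \tag{11}
$$

*Indistinguishability with $\nu$ unknown.* Under a reference law $P_*$, let the events $\{D=0\}$, $\{D=1,W=1\}$ and $\{D=1,W=-1\}$ have probabilities $1/2$, $1/4$ and $1/4$, independently of $T$. The likelihood ratio of model $(\sigma,a)$ for one observation is $1+g_\sigma(T)\zeta$. Here $\zeta=-2$ if $D=0$, and $\zeta=2(1+aW)$ if $D=1$. Note that $E_*[\zeta]=0$ and $E_*[\zeta^2]\le6$.

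Choose the indices in $\sigma$ independently and uniformly within their groups, and let $\sigma'$ be an independent copy. Let $\mathcal L_a$ be the likelihood ratio of the resulting mixture of sample laws with respect to $P_*^n$. Since $n\int g_kg_l\le2\delta^22^{-|k-l|}$,
$$
E_*[\mathcal L_a^2]\le E\Big(1+6\int g_\sigma g_{\sigma'}\Big)^n\le E\exp\Big(12\delta^2\sum_{k\in\sigma,\,l\in\sigma'}2^{-|k-l|}\Big).
$$
Pairs from different groups contribute at most $r^22^{-r}\le2$ to the sum. Within a group, $E[2^{-|k-l|}]\le3/r$. Independence across groups and the inequality $e^{ux}\le1+(e^u-1)x$ on $[0,1]$ give
$$
E_*[\mathcal L_a^2]\le\exp\{24\delta^2+3(e^{12\delta^2}-1)\}.
$$

Fix $\delta$ so small that each mixture is within total variation distance $1/4$ of $P_*^n$. The two mixtures have intercepts $0$ and $1/2$. Every estimator therefore errs by at least $1/4$, with probability at least $1/4$, in some model $(\sigma,a)$. The theorem follows from (11). $\blacksquare$

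### A.6 Proofs of Corollary 1 and Proposition 1

For $0<b\le1$, the function $f(x)=(b-x)_+^p$ is within $x^p$ of its Taylor polynomial of degree $p-1$ at zero, whose coefficients are bounded by $2^p$. Taking $\psi(0)=1$ in (10) shows that, for such $f$,
$$
\nu(f)\le(2^p+\|m_f\|_2/\epsilon)\,\omega_n(\nu). \tag{12}
$$

*Proof of Corollary 1.* Constants may now depend on $\nu$. Write $h=h_n$ and $\Lambda=h^\alpha\ell(h)$, so that $\epsilon h^{-1/2}\asymp h^p\Lambda$. Potter's bounds for slowly varying functions show that the density of $\nu$ is at least $\Lambda/(Ch)$ on $[h/4,h/2]$. They also give
$$
\int_{[0,h]}x^p\,d\nu\le Ch^p\Lambda,\qquad\nu[t,2h]\le C\Lambda(h/t)^{1/4}\quad(0<t\le2h).
$$

Let $w(u)=u(1-u)_+$. The matrix with entries $\int w(x/h)(x/h)^{j+k}d\nu$, $0\le j,k<p$, has smallest eigenvalue at least $\Lambda/C$. For each $y\in\mathbb R^p$ there is therefore a polynomial $\Pi$ of degree less than $p$, with coefficients bounded by $C|y|/\Lambda$, such that $\phi(x)=w(x/h)\Pi(x/h)$ satisfies
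$$
\nu((x/h)^j\phi)=y_j\quad(0\le j<p),\qquad\nu(x^p|\phi|)+\epsilon\|\phi\|\le Ch^p|y|.
$$

The choice $y=(1,0,\dots,0)$ shows that $s_n(\nu)\ge h^{-p}/C$, which grows like a power of $n$. Theorem 1 then gives $\hat\theta_n-\theta_0=O_p(\omega_n(\nu))$.

Next take $y_j=\nu((x/h)^j(1-x/h)_+)$ and $\psi=(1-x/h)_+-\phi$. Then $\psi(0)=1$ and $\nu(x^j\psi)=0$ for $0\le j<p$. Hence $\omega_n(\nu)\le Ch^p(\Lambda+\nu[0,h])\le Ch^p\nu[0,h]$.

For the reverse inequality, take $f=(2h-x)_+^p$ in (12). We have $\nu(f)\ge h^p\nu[0,h]$ and $\|m_f\|_2\le Ch^{p+1/2}\Lambda\le C\epsilon$. The stated exponents follow from $\ell(h)=h^{o(1)}$ and $\nu(0,h]=h^{\alpha+o(1)}$. $\blacksquare$

*Proof of Proposition 1.* Let $h=n^{-1/3}$. The choice $\psi=(1-x/h)_+$ gives $\omega_n(\nu)\le Ch$ whenever the density is at most $2$. Conversely, let $\nu$ have density $2$ on $[0,h]\cup[\frac12+h,1]$, and take $f=(\frac12-x)_+^p$. For large $n$, $\nu(f)\ge h/C$ and $\|m_f\|_2\le2h^{3/2}=2\epsilon$. Now apply (12). $\blacksquare$
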